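# Between the Value-at-Risk and the Expected Shortfall: Optimal Complexity of Nested Simulation for Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a loss is a conditional expectation, multilevel stochastic approximation reaches accuracy $\varepsilon$ at cost $\varepsilon^{-5/2}$ for the value-at-risk (VaR) and $\varepsilon^{-2}|\ln\varepsilon|^2$ for the expected shortfall (ES). We determine, up to constants, the minimax number of cash flow evaluations for a general risk measure $\int\mathrm{VaR}_\alpha\,\mu(\mathrm d\alpha)$, with and without adaptive sampling. The weight $\mu$ has a Lipschitz density near $0$ and $1$ and is otherwise arbitrary. The loss has a bounded second moment and a Lipschitz density that is bounded below away from the tails. The inner noise has a bounded conditional moment of order above two.

Without adaptivity, the upper complexity exponent is the root $\kappa\in[2,\frac52]$ of $2\kappa+d_\mu(\frac{\kappa}{\kappa-1})=5$, where $d_\mu$ is the lower Rényi dimension of $\mu$. With adaptivity, the complexity is of order $\varepsilon^{-2}A_\mu(\sqrt\varepsilon)^2$, where $A_\mu$ is an explicit integral of second differences of the distribution function of $\mu$. Every exponent in $[2,\frac52]$ occurs in the first case, and every order $\varepsilon^{-2}|\ln\varepsilon|^\theta$, $\theta\in[0,2]$, in the second. The order $\varepsilon^{-2}$ is attainable exactly when $\mu$ lies in the Besov space $B^0_{2,1}$, respectively $B^0_{1,1}$.

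**Keywords.** value-at-risk; expected shortfall; distortion risk measure; nested Monte Carlo; multilevel Monte Carlo; minimax lower bound

**MSC.** 65C05; 62C20; 62L05; 91G60

## 1 Introduction

The future loss of a derivatives portfolio is typically a conditional expectation $X=\mathbb E[\psi(Y,Z)|Y]$ that has to be simulated. Plain nested Monte Carlo then costs $\varepsilon^{-3}$ for an accuracy $\varepsilon$ (Gordy and Juneja, 2010). The multilevel stochastic approximation (MLSA) schemes presented by Louzi (2024), after Crépey, Frikha and Louzi (2025) and Crépey, Frikha, Louzi and Pagès (2023), lower this to $\varepsilon^{-5/2}$ for the VaR and $\varepsilon^{-2}|\ln\varepsilon|^2$ for the ES. Adaptive refinement of the inner samples brings the VaR to $\varepsilon^{-2}|\ln\varepsilon|^{5/2}$ (see also Crépey, Frikha, Louzi and Spence, 2024).

The ES is an average of VaRs over confidence levels, so averaging saves half a power of $\varepsilon$ in MLSA. We ask how much averaging is needed for such a saving, and how much any algorithm can gain from a given average.

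**Earlier work.** Upper bounds are known at both ends. Giles and Haji-Ali (2019), building on Broadie, Du and Moallemi (2011), obtain $\varepsilon^{-2}|\ln\varepsilon|^2$ for loss probabilities and $\varepsilon^{-2}$ for the ES; see also Haji-Ali, Spence and Teckentrup (2022). Liang, Lin, Shen and Zhang (2026) give a full analysis of an ES estimator of cost $\varepsilon^{-2}$.

Wang, Baharav, Han, Jiao and Tse (2022) study means, quantiles and trimmed means under Gaussian noise. They bound the information in equally allocated and in adaptive samples by the Wasserstein distances $W_2$ and $W_\infty$. The rates they state for quantiles and trimmed means concern classes defined by local conditions. Those rates are larger than ours, and we do not use them.

Nguyen (2027) compares adaptive and preassigned sampling for two families of convex penalties, without density assumptions. According to that paper, preprints of Dewasurendra cover quantile weights of bounded variation. None of these results gives the complexity of a general weight.

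**Contribution.** Under Assumptions 2.1 and 2.2, Theorem 3.1 gives the minimax error for each weight $\mu$, with constants that do not depend on $\mu$. Theorems 4.2 and 4.3 turn it into the two complexity formulas of the abstract. The exponent $\frac52$ of MLSA appears as the case of dimension zero. For instance, averaging the VaR over a window of confidence levels of width $\lambda$ costs $\varepsilon^{-2}/(\lambda\vee\sqrt\varepsilon)$ without adaptivity and $\varepsilon^{-2}|\ln(\lambda\vee\sqrt\varepsilon)|^2$ with it.

The distances $W_2$ and $W_\infty$ are the $L^2$ and $L^\infty$ norms of a displacement of the quantile function. Our main step is to replace them by the weaker Besov norms $B^0_{2,\infty}$ and $B^0_{\infty,\infty}$, and to show by duality that nothing is then lost. Describing a minimax risk by a modulus of continuity goes back to Donoho and Liu (1991).

Section 2 sets up the problem. Section 3 analyses the error and Section 4 the complexity. Section 5 treats examples. Technical proofs are in Appendices A–C.

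## 2 Baseline setup

Fix $a\in(0,\frac14]$, $p_*\in(2,4]$ and $\Lambda\geq1$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these numbers and on the wavelet basis of Section 2.3.

### 2.1 Distortion risk measures

Without loss of generality, the risk factors $Y,Z$ are independent and uniform on $[0,1)$. A *model* is an integrable Borel function $\psi:[0,1)^2\to\mathbb R$. We denote by $F$, $f$ and $Q$ the distribution function, density and quantile function of $X=\mathbb E[\psi(Y,Z)|Y]$.

**Assumption 2.1.**

(i) $\mathbb E[X^2]\le\Lambda$. The density $f$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz, and $f\ge1/\Lambda$ on $K_F=F^{-1}([\frac a4,1-\frac a4])$.

(ii) $\mathbb E[|\psi(Y,Z)-X|^{p_*}\,|\,Y]\le\Lambda$ almost surely.

Let $\mathcal F$ be the set of distribution functions satisfying (i), and $\mathcal P$ the set of models satisfying (i) and (ii). We take $\Lambda$ so large that a standard normal loss with standard normal noise satisfies the assumption with $\Lambda/2$.

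**Assumption 2.2.** The weight $\mu$ is a probability measure on $(0,1)$. On each of $(0,a)$ and $(1-a,1)$, it has a density that is bounded by $\frac1{4a}$ and $\frac1a$-Lipschitz.

Any weight with a Lipschitz density near $0$ and $1$ qualifies for small $a$. Note that $\mu([a,1-a])\ge\frac12$. The target is

$$\boxed{\rho_\mu(F)=\int_0^1Q(\alpha)\,\mu(\mathrm d\alpha).}$$

A Dirac mass gives the VaR, and the uniform law on $[\alpha,1)$ gives the ES.

### 2.2 Algorithms and their cost

An *adaptive* algorithm is a measurable, possibly randomized rule that evaluates $\psi$ at successive points of its choice, stops, and returns a number. It is *non-adaptive* if the list of points depends only on its internal randomness. MLSA and its averaged version are non-adaptive. The definitions also allow importance sampling, quasi-Monte Carlo points and common random numbers.

The cost of an algorithm is its largest expected number of evaluations over $\mathcal P$. Arithmetic is not counted. We set

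$$e_p(N,\mu)=\inf\ \sup_{\psi\in\mathcal P}\ \mathbb E[(\widehat\rho-\rho_\mu(F))^2]^{1/2},$$

where the infimum is over algorithms of cost at most $N$, adaptive if $p=1$ and non-adaptive if $p=2$. The corresponding complexities $\inf\{N\ge1:e_p(N,\mu)\le\varepsilon\}$ are written $\mathrm{Cost}_{\mathsf{ad}}(\varepsilon,\mu)$ and $\mathrm{Cost}_{\mathsf{na}}(\varepsilon,\mu)$. Throughout, $q$ is conjugate to $p$. Thus $q=\infty$ in the adaptive case and $q=2$ in the non-adaptive one.

### 2.3 Multiscale notation

Fix an orthonormal basis $(w_{j,k})_{j\ge0,k\in\mathbb Z}$ of compactly supported $C^3$ wavelets (Daubechies, 1992). The $w_{0,k}$ are translates of a scaling function. For $j\ge1$, $w_{j,k}=2^{j/2}w(2^j\cdot-k)$, with $w$ orthogonal to affine functions. For a function or finite measure $u$, let $\Pi_ju=\sum_k\langle u,w_{j,k}\rangle w_{j,k}$.

We use the following standard estimates, valid for $1\le t\le\infty$ and $n\in\{1,2\}$ (Meyer, 1992). They follow from compact support, Taylor's formula and integration by parts.

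- **(W1)** $\|\sum_kc_kw_{j,k}\|_t\asymp2^{j(1/2-1/t)}\|c\|_{\ell^t}$. The $\Pi_j$ are uniformly bounded on $L^t$, and from finite measures to $L^1$.
- **(W2)** If $v=\Pi_ju$, then $\|v^{(n)}\|_t\lesssim2^{jn}\|v\|_t$ and $\|v\|_\infty\lesssim2^{j/t}\|v\|_t$. If $j\ge1$, then $v=V'$ with $\|V\|_t\lesssim2^{-j}\|v\|_t$.
- **(W3)** $\|\Pi_j(u')\|_t\lesssim2^j\|u\|_t$. If $j\ge1$, then $\|\Pi_ju\|_t\lesssim2^{-jn}\|u^{(n)}\|_t$. For $t=n=1$, the total variation of $u$ may replace $\|u'\|_1$.

The series $\sum_j\Pi_ju$ converges to $u$ as a distribution, and uniformly if $u$ is Lipschitz with compact support. The norms of $B^0_{p,1}$ and $B^0_{q,\infty}$ are

$$\|u\|_{p,1}=\sum_j\|\Pi_ju\|_p,\qquad\|u\|_{q,\infty}=\sup_j\|\Pi_ju\|_q.$$

Let $I=[\frac a2,1-\frac a2]$. Let $\mathcal U$ be the space of $C^2$ functions vanishing outside $I$, with norm $\|u\|_{C^2}=\max_{0\le n\le2}\|u^{(n)}\|_\infty$. Fix a smooth function $\zeta$ with values in $[0,1]$, supported in the interior of $I$ and equal to $1$ on $[\frac{3a}4,1-\frac{3a}4]$. By Assumption 2.2,

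$$\mu=\zeta\mu+m_\infty(\alpha)\,\mathrm d\alpha,\tag{2.1}$$

where $m_\infty$ is bounded and Lipschitz on $(0,1)$, uniformly in $\mu$.

## 3 Convergence analysis

Define

$$\omega_q(\eta)=\sup\Big\{\int u\,\mathrm d\mu:\ u\in\mathcal U,\ \|u\|_{C^2}\le1,\ \|u\|_{q,\infty}\le\eta\Big\}.$$

Scaling $u$, and testing with a small multiple of $\eta\zeta$, gives

$$\omega_q(K\eta)\le K\omega_q(\eta)\quad(K\ge1),\qquad\omega_q(\eta)\gtrsim\eta\quad(\eta\le1).\tag{3.1}$$

**Theorem 3.1 (Minimax error).** *Under Assumptions 2.1 and 2.2, for $p\in\{1,2\}$ and $N\ge1$,*

$$\boxed{e_p(N,\mu)\asymp\omega_q(N^{-1/2}).}$$

*The lower bound already holds over the models of $\mathcal P$ whose noise $\psi(Y,Z)-X$ is standard normal and independent of $Y$.*

**Remark 3.2.** The models used for the lower bound satisfy Assumption 1 and the four frameworks of Assumption 2 in Louzi (2024). Let $X_h$ be the mean of $1/h$ inner samples. In these models $f'$ is bounded and uniformly continuous, so $F_{X_h}-F=\frac h2f'+o(h)$ for each of them. The bound $|F_{X_h}-F|\le\Lambda h/2$ is uniform over them. The inner errors are Gaussian and independent of $X$, so the density of $X_h$ given these errors is at most $\Lambda$.

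Both halves of the proof rely on two lemmas.

**Lemma 3.3 (Change of variable).** *Let $F\in\mathcal F$, and let $b$ be a Lipschitz function vanishing outside $K_F$, with $\|b\|_\infty+\|b'\|_\infty\lesssim1$. Put $Tu=b\cdot(u\circ F)$. Then, for $u\in C^2_c$ and $1\le t\le\infty$,*

$$\|\Pi_jTu\|_t\lesssim\sum_i2^{-|i-j|}\|\Pi_iu\|_t.$$

*The same holds for $Tu=\zeta u$.*

**Lemma 3.4 (Linearization).** *Let $F,\widehat F\in\mathcal F$ and $\Delta=\|F-\widehat F\|_\infty$. Let $\widehat f,\widehat Q$ be the density and quantile function of $\widehat F$. Then*

$$\sup_{I}\Big|Q-\widehat Q+\frac{(F-\widehat F)\circ\widehat Q}{\widehat f\circ\widehat Q}\Big|+\int_{\mathbb R}(F-\widehat F)^2\,\mathrm dx\lesssim\Delta^{3/2}.$$

*Proofs.* See Appendix A.

### 3.1 Lower bound

The *Gaussian oracle* $\mathcal O_F$ gives each newly queried $y$ an independent hidden value $X_y\sim F$. It answers a new pair $(y,z)$ by $X_y$ plus an independent standard normal variable, and repeats its answer on a repeated pair.

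**Lemma 3.5.** *Let $F\in\mathcal F$, and consider an algorithm making at most $n$ evaluations. Suppose that its output lies in a given Borel set with probability at least $\frac78$ on every model with loss distribution $F$ and independent standard normal noise. Then the same is true under $\mathcal O_F$.*

Write $\Phi,\phi$ for the standard normal distribution function and density.

**Proposition 3.6 (Information per evaluation).** *There is a constant $c_0>0$ with the following property. Let $u\in\mathcal U$ with $\|u\|_{C^2}\le1$, and let $0<c\le c_0$. Then*

$$F_c=\Phi-c\,\phi\cdot(u\circ\Phi)$$

*belongs to $\mathcal F$. For an algorithm making at most $n$ evaluations, the laws $\mathbb P_c$ and $\mathbb P_0$ of its run under $\mathcal O_{F_c}$ and $\mathcal O_\Phi$ satisfy*

$$\mathrm{KL}(\mathbb P_c\|\mathbb P_0)\lesssim nc^2\|u\|_{q,\infty}^2.$$

*This holds with $q=\infty$ in general, and with $q=2$ if the algorithm is non-adaptive.*

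*Proofs.* See Appendix B.

*Proof of the lower bound in Theorem 3.1.* Let $\eta=N^{-1/2}$. Choose an admissible $u$ in the definition of $\omega_q(\eta)$ with $\int u\,\mathrm d\mu\ge\omega_q(\eta)/2$. By (W2) and (W3),

$$\|u\|_\infty\lesssim\sum_j\min(2^{j/2}\eta,4^{-j})\lesssim\eta^{4/5}.$$

By Lemma 3.4 with $\widehat F=\Phi$, the quantile function of $F_c$ is $\Phi^{-1}+cu+O(c^{3/2}\eta^{6/5})$ on $I$. It equals $\Phi^{-1}$ outside $I$. By (3.1), for a small enough constant $c$,

$$\rho_\mu(F_c)-\rho_\mu(\Phi)\ge\tfrac c4\,\omega_q(\eta).$$

Take an algorithm of cost at most $N$ and worst-case error $e$, and interrupt it after $\lfloor16N\rfloor$ evaluations. By Markov's inequality, it is within $4e$ of the target with probability at least $\frac78$ on each model. By Lemma 3.5, this remains true under $\mathcal O_{F_c}$ and $\mathcal O_\Phi$.

For small $c$, Proposition 3.6 and Pinsker's inequality bound the total variation distance between the two runs by $\frac12$. The two intervals of radius $4e$ around the targets must therefore meet. Hence $8e\ge\frac c4\omega_q(\eta)$. ∎

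### 3.2 Upper bound

We need an estimator of linear functionals of $F$ and a preliminary estimate of $F$.

**Proposition 3.7.** *Let $G'$ be Lipschitz with compact support, and suppose that $\|\Pi_jG'\|_p\le\beta_j$ for all $j$, with $\sum_j\beta_j<\infty$. For any $N>0$, there is an unbiased estimator of $\mathbb E[G(X)]$ of cost at most $N$ and variance $\lesssim(\sum_j\beta_j)^2/N$. If $p=2$, its evaluation points depend only on $(\beta_j)$, $N$ and internal randomness.*

*If instead $G'$ is only assumed to satisfy $\|G'\|_\infty+[G']_{\mathrm{Lip}}\lesssim1$, variance $\lesssim1/N$ is attained non-adaptively at cost at most $N$, with points that do not depend on $G$.*

**Lemma 3.8.** *For $N\ge2$, a non-adaptive algorithm of cost at most $N$ returns an element $\widehat F$ of a fixed finite subset of $\mathcal F$ with $\mathbb E\|\widehat F-F\|_\infty^3\lesssim1/N$.*

*Proofs.* See Appendix C.

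The next lemma smooths the weight.

**Lemma 3.9.** *For $\eta\in(0,1]$, there is a finite wavelet sum $m$ such that*

$$\eta\|m\|_{p,1}\lesssim\omega_q(\eta),\qquad\Big|\int u\,\mathrm d\mu-\int um\Big|\le\omega_q(\eta)\|u\|_{C^2},\quad u\in\mathcal U.$$

*Proof.* By (W3), there is $J$ with $\|\Pi_ju\|_q\le\eta\|u\|_{C^2}$ for all $j>J$ and $u\in\mathcal U$. Let $\mathcal V_j$ be the span of the finitely many $w_{j,k}$ whose support meets $I$. Equip $\mathcal U\times\prod_{j\le J}\mathcal V_j$ with the norm $\max(\|u\|_{C^2},\eta^{-1}\max_j\|v_j\|_q)$.

On the subspace $\{(u,(\Pi_ju)_{j\le J})\}$, the functional $\int u\,\mathrm d\mu$ has norm $\omega_q(\eta)$. The Hahn–Banach theorem provides functionals $L$ and $L_j$ with

$$\int u\,\mathrm d\mu=L(u)+\sum_{j\le J}L_j(\Pi_ju),\qquad\|L\|+\eta\sum_{j\le J}\|L_j\|\le\omega_q(\eta).$$

Write $L_j(v)=\int m_jv$ with $m_j\in\mathcal V_j$. By (W1), $\|m_j\|_p\lesssim\|L_j\|$. Take $m=\sum_jm_j$. ∎

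**Algorithm 1 (Multilevel one-step estimator).**

1. Take $m$ from Lemma 3.9 with $\eta=N^{-1/2}$, and set $\widetilde m=\zeta m+m_\infty$.
2. Compute $\widehat F$ by Lemma 3.8, and set $G(x)=\int_0^x\widetilde m(\widehat F(y))\,\mathrm dy$.
3. From fresh samples, compute an estimate $\widehat E$ of $\mathbb E[G(X)]$. Use the first part of Proposition 3.7 for the term $\zeta m$ and the second for $m_\infty$.
4. Return $\widehat\rho=\int_0^1\widehat Q\widetilde m+\widehat E-\int G\,\mathrm d\widehat F$.

*Proof of the upper bound in Theorem 3.1.* Let $N\ge2$ and write $\omega=\omega_q(\eta)$.

*Step 1. Bias error.* Since $Q'=1/f(Q)$ on $I$, the function $\zeta Q$ and its first two weak derivatives are bounded uniformly over $\mathcal F$. Lemma 3.9, applied to mollifications of $\zeta Q$, and (2.1) give

$$\rho_\mu(F)=\int Q\widetilde m+O(\omega).$$

*Step 2. Linearization error.* Let $\Delta=\|F-\widehat F\|_\infty$. Lemma 3.4 and the substitution $\alpha=\widehat F(x)$ yield

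$$\int(Q-\widehat Q)\zeta m=-\int(F-\widehat F)\,(\zeta m)(\widehat F)\,\mathrm dx+O(\|m\|_1\Delta^{3/2}).$$

If $g_\infty$ is a primitive of $m_\infty$, then Fubini's theorem, Taylor's formula and Lemma 3.4 yield

$$\int(Q-\widehat Q)m_\infty=-\int\big(g_\infty(F)-g_\infty(\widehat F)\big)\mathrm dx=-\int(F-\widehat F)\,m_\infty(\widehat F)\,\mathrm dx+O(\Delta^{3/2}).$$

The support of $m$ has bounded length, so $\|m\|_1\lesssim\|m\|_{p,1}$. Adding the two identities and integrating by parts,

$$\int Q\widetilde m=\int\widehat Q\widetilde m+\int G\,\mathrm d(F-\widehat F)+O\big((1+\|m\|_{p,1})\Delta^{3/2}\big).$$

By Lemmas 3.8 and 3.9 and (3.1), the remainder has $L^2(\mathbb P)$ norm $\lesssim\eta(1+\|m\|_{p,1})\lesssim\omega$.

*Step 3. Statistical error.* Lemma 3.3 with $b=\zeta\circ\widehat F$ allows the choice

$$\beta_j=C\sum_i2^{-|i-j|}\|\Pi_im\|_p$$

in Proposition 3.7. Then $\sum_j\beta_j\lesssim\|m\|_{p,1}$. Given $\widehat F$, the estimate $\widehat E$ is therefore unbiased with standard deviation $\lesssim\omega$. The $\beta_j$ do not depend on $\widehat F$, so for $p=2$ all evaluation points can be drawn in advance.

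Thus $e_p(3N,\mu)\lesssim\omega$, and (3.1) absorbs the factor $3$. For budgets below $6$, return $0$ and use $|\rho_\mu|\lesssim1$. ∎

## 4 Complexity analysis

Put $S_p(J)=1+\sum_{j\le J}\|\Pi_j\mu\|_p$.

**Lemma 4.1.**

*(i) For all $J\ge0$, $\omega_q(\eta)\lesssim\eta S_p(J)+4^{-J}$.*

*(ii) If $\eta\le2^{-J(2+1/q)}$, then $\omega_q(\eta)\gtrsim\eta S_p(J)$.*

*(iii) Take $n$ intervals of length $\delta\le a/4$ with disjoint interiors, each meeting $[a,1-a]$. If their union has $\mu$-mass $M$, then $\omega_2(s\sqrt{n\delta})\gtrsim sM$ for $0<s\le\delta^2$.*

*Proof.* (i) Write $\int u\,\mathrm d\mu=\sum_j\int\Pi_ju\,\Pi_j\mu$. Use Hölder's inequality for $j\le J$. For $j>J$, use $\|\Pi_ju\|_\infty\lesssim4^{-j}$ and $\|\Pi_j\mu\|_1\lesssim1$.

(ii) Choose compactly supported $v_j$ with $\|v_j\|_q\le1$ and $\int v_j\Pi_j(\zeta\mu)=\|\Pi_j(\zeta\mu)\|_p$. By (W2) and Lemma 3.3, the function $u=c\eta\zeta\sum_{j\le J}\Pi_jv_j$ is admissible for a small constant $c$.

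Extended by zero, $m_\infty$ has bounded variation, so $\|\Pi_jm_\infty\|_p\lesssim2^{-j/2}$ by (W2) and (W3). Hence $\int u\,\mathrm d\mu\ge c\eta(S_p(J)-C)$. Combine this with (3.1).

(iii) Fix a smooth $B\ge0$, equal to $1$ on $[0,1]$ and supported in $[-1,2]$. Let $x_i$ be the left endpoints of the intervals and put $u=cs\sum_iB((\cdot-x_i)/\delta)$. The supports lie in $I$ and have bounded overlap. Thus $\|u\|_{C^2}\lesssim c$ and $\|u\|_{2,\infty}\lesssim\|u\|_2\lesssim cs\sqrt{n\delta}$, while $\int u\,\mathrm d\mu\ge csM$. ∎

### 4.1 Adaptive sampling

Let $g$ be the distribution function of $\mu$ on $\mathbb R$, and set

$$D_r=g(\cdot+r)-2g+g(\cdot-r),\qquad A_\mu(\delta)=1+\int_\delta^1\|D_r\|_1\frac{\mathrm dr}{r^2},\quad\delta\in(0,1].$$

Since $\|D_r\|_1\le2r$,

$$A_\mu(\delta/K)\le A_\mu(\delta)+2\ln K,\qquad K\ge1.\tag{4.1}$$

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, for $\varepsilon\in(0,1)$ and uniformly in $\mu$,*

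$$\boxed{\mathrm{Cost}_{\mathsf{ad}}(\varepsilon,\mu)\asymp\varepsilon^{-2}A_\mu(\sqrt\varepsilon)^2.}$$

*In particular, $\varepsilon^{-2}\lesssim\mathrm{Cost}_{\mathsf{ad}}(\varepsilon,\mu)\lesssim\varepsilon^{-2}(1+|\ln\varepsilon|)^2$.*

*Proof. Step 1.* We show that $S_1(J)\asymp A_\mu(2^{-J})$. This is a truncated form of a classical equivalence of Besov norms.

We have $D_r=\mu*H_r$ with $H_r=\mathbf 1_{[-r,0)}-\mathbf 1_{[0,r)}$. Moreover, $\|v*H_r\|_1\le r^2\|v'\|_1$ and $\|V'*H_r\|_1\le4\|V\|_1$. By (W2), for $r\le1$,

$$\|D_r\|_1\lesssim\sum_j\min(2^jr^2,2^{-j})\|\Pi_j\mu\|_1.$$

Integrating, and using $\|\Pi_j\mu\|_1\lesssim1$,

$$A_\mu(2^{-J})\lesssim1+\sum_j\min(1,2^{J-j})\|\Pi_j\mu\|_1\lesssim S_1(J).$$

Conversely, the function $g_r=g+r^{-2}\int_0^r(r-s)D_s\,\mathrm ds$ satisfies $g_r''=r^{-2}D_r$. Apply (W3) to $\mu=(g-g_r)'+g_r'$. For $j\ge1$, this gives

$$\|\Pi_j\mu\|_1\lesssim2^jr^{-1}\int_0^r\|D_s\|_1\,\mathrm ds+2^{-j}r^{-2}\|D_r\|_1.$$

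Averaging over $r\in[2^{-j},2^{1-j}]$ bounds the left side by $C4^j\int_0^{2^{1-j}}\|D_s\|_1\mathrm ds$. Summing over $j\le J$ and using $\|D_s\|_1\le2s$,

$$S_1(J)\lesssim1+\int_0^1\min(4^J,s^{-2})\|D_s\|_1\,\mathrm ds\lesssim A_\mu(2^{-J}).$$

*Step 2.* Choose $J$ with $4^{-J-1}<N^{-1/2}\le4^{-J}$. Theorem 3.1, Lemma 4.1(i)–(ii) and (4.1) give

$$e_1(N,\mu)\asymp N^{-1/2}A_\mu(N^{-1/4}).$$

Let $A=A_\mu(\sqrt\varepsilon)$. For $N=K^2\varepsilon^{-2}A^2$, (4.1) gives $e_1(N,\mu)\lesssim\varepsilon(A+\ln(KA))/(KA)$. Hence $e_1(N,\mu)\le\varepsilon$ for a large constant $K$.

Conversely, $e_1(N,\mu)\le\varepsilon$ forces $N^{-1/4}\lesssim\sqrt\varepsilon$. By (4.1), $A\lesssim A_\mu(N^{-1/4})$, and so $N\gtrsim\varepsilon^{-2}A^2$. ∎

### 4.2 Non-adaptive sampling

For $t>1$, the lower Rényi dimension of $\mu$ is

$$d_\mu(t)=\liminf_{j\to\infty}\frac{\log_2P_j(t)}{(1-t)j},\qquad P_j(t)=\sum_k\mu\big([k2^{-j},(k+1)2^{-j})\big)^t.$$

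It lies in $[0,1]$ and is nonincreasing in $t$. It is continuous, because $(t-1)d_\mu(t)$ is a finite lower limit of concave functions and hence concave. The map $\kappa\mapsto2\kappa+d_\mu(\frac\kappa{\kappa-1})$ is therefore continuous and strictly increasing. It takes the value $5$ at a unique point $\kappa_\mu\in[2,\frac52]$. Exponents defined by such equations also arise in spectral asymptotics (Kesseböhmer and Niemann, 2022).

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, $\varepsilon^{-2}\lesssim\mathrm{Cost}_{\mathsf{na}}(\varepsilon,\mu)\lesssim\varepsilon^{-5/2}$ for $\varepsilon\in(0,1)$, and*

$$\boxed{\limsup_{\varepsilon\downarrow0}\frac{\ln\mathrm{Cost}_{\mathsf{na}}(\varepsilon,\mu)}{|\ln\varepsilon|}=\kappa_\mu,\qquad 2\kappa_\mu+d_\mu\Big(\frac{\kappa_\mu}{\kappa_\mu-1}\Big)=5.}$$

*Proof. Step 1. Uniform bounds.* Each wavelet meets boundedly many dyadic intervals of its level, so (W1) gives

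$$\|\Pi_j\mu\|_t\lesssim2^{j(1-1/t)}P_j(t)^{1/t}.\tag{4.2}$$

Theorem 3.1 and Lemma 4.1(i) give

$$\mathrm{Cost}_{\mathsf{na}}(\varepsilon,\mu)\lesssim\varepsilon^{-2}S_2(J)^2\quad\text{for some }J\text{ with }4^{-J}\asymp\varepsilon.\tag{4.3}$$

By (4.2), $S_2(J)\lesssim2^{J/2}$, which gives the bound $\varepsilon^{-5/2}$. The bound $\varepsilon^{-2}$ follows from (3.1).

In the next two steps, $t=\kappa/(\kappa-1)$, and constants may depend on $\mu$ and $\kappa$.

*Step 2. The case $\kappa>\kappa_\mu$.* Here $d_\mu(t)>5-2\kappa$. So $P_j(t)^{1/t}\lesssim2^{-j(5-2\kappa+\gamma)/\kappa}$ for some $\gamma>0$, and (4.2) gives

$$\|\Pi_j\mu\|_t\lesssim2^{j(2\kappa-4-\gamma)/\kappa}.$$

For $u$ admissible in $\omega_2(\eta)$,

$$\|\Pi_ju\|_\kappa\le\|\Pi_ju\|_2^{2/\kappa}\|\Pi_ju\|_\infty^{1-2/\kappa}\lesssim\eta^{2/\kappa}2^{-j(2\kappa-4)/\kappa}.$$

Hölder's inequality yields $\omega_2(\eta)\lesssim\eta^{2/\kappa}\sum_j2^{-j\gamma/\kappa}$. Thus $e_2(N,\mu)\lesssim N^{-1/\kappa}$, and the upper limit is at most $\kappa$.

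*Step 3. The case $2<\kappa<\kappa_\mu$.* Write $\delta=2^{-j}$. For some $\gamma>0$ and infinitely many $j$,

$$P_j(t)\ge\delta^{(t-1)(5-2\kappa-\gamma)}.$$

The dyadic intervals that miss $[a,1-a]$ contribute $O(\delta^{t-1})$, which is negligible since $\kappa>2$. Let $M_1\ge M_2\ge\cdots$ be the masses of the other intervals. There are at most $2^j$ of them, so $\sum_nM_n^t\le(1+j)\max_nnM_n^t$.

For infinitely many $j$, some $n\le2^j$ therefore satisfies $nM_n^t\ge\delta^{(t-1)(5-2\kappa)}$, that is,

$$\delta^2nM_n\ge(n\delta^5)^{1/\kappa}.$$

Apply Lemma 4.1(iii) to the $n$ heaviest intervals with $s=\delta^2$. It gives $\omega_2(\eta)\gtrsim\eta^{2/\kappa}$ at $\eta=(n\delta^5)^{1/2}\le\delta^2$. Hence $e_2(N,\mu)\gtrsim N^{-1/\kappa}$ along a sequence $N\to\infty$, and the upper limit is at least $\kappa$. If $\kappa_\mu=2$, Step 1 supplies the lower bound. ∎

**Corollary 4.4 (Canonical complexity).** *Under Assumptions 2.1 and 2.2, for a fixed $\mu$, as $\varepsilon\downarrow0$,*

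$$\varepsilon^2\mathrm{Cost}_{\mathsf{ad}}\text{ is bounded}\iff\mu\in B^0_{1,1},\qquad\varepsilon^2\mathrm{Cost}_{\mathsf{na}}\text{ is bounded}\iff\mu\in B^0_{2,1}.$$

*Proof.* By Theorem 3.1, each left side means that $\omega_q(\eta)/\eta$ stays bounded as $\eta\downarrow0$. By Lemma 4.1(i)–(ii), this happens exactly when $\sup_JS_p(J)<\infty$. ∎

## 5 Case studies

Let $a\le\alpha\le1-4a$ and $\varepsilon\le\frac12$. The table gives exact orders, uniformly in $\lambda\in(0,a/4]$ and $n\ge1$. Its third row is the range VaR of Cont, Deguest and Scandolo (2010).

A weight is *$d$-regular* if it is supported in $[a,1-a]$ and $\mu([x-r,x+r])\asymp r^d$ for $x$ in its support and $r\le1$. Cantor measures give examples for each $d\in(0,1)$. The constants in the second and last rows may depend on the weight.

| Weight | $\mathrm{Cost}_{\mathsf{na}}$ | $\mathrm{Cost}_{\mathsf{ad}}$ |
|---|---|---|
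| Dirac mass at $\alpha$ (VaR) | $\varepsilon^{-5/2}$ | $\varepsilon^{-2}\ln^2\varepsilon$ |
| Density of bounded variation (e.g. ES) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Uniform on $[\alpha,\alpha+\lambda]$ | $\varepsilon^{-2}/(\lambda\vee\sqrt\varepsilon)$ | $\varepsilon^{-2}\ln^2(\lambda\vee\sqrt\varepsilon)$ |
| Uniform on $\{\alpha+ia/n\}_{0\le i<n}$ | $\varepsilon^{-2}\big(1+\frac1{n\sqrt\varepsilon}\big)$ | $\varepsilon^{-2}\big(1+\ln^+\frac1{n\sqrt\varepsilon}\big)^2$ |
| $d$-regular, $0<d<1$ | $\varepsilon^{-(5-d)/2}$ | $\varepsilon^{-2}\ln^2\varepsilon$ |

It suffices to check the entries for small $\varepsilon$.

### 5.1 Non-adaptive costs

For the upper bounds, insert in (4.3) the following bounds on $\|\Pi_j\mu\|_2$, obtained from (4.2), (W2) and (W3):

- Row 1: $2^{j/2}$.
- Row 2: $2^{-j/2}$.
- Row 3: $\min(2^{j/2},2^{-j/2}/\lambda)$.
- Row 4: $2^{-j/2}+2^j/n$ if $2^j\le n$, and $(2^j/n)^{1/2}$ otherwise. The first bound holds because $g$ is within $1/n$ of the uniform distribution function on $[\alpha,\alpha+a]$.
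- Row 5: $2^{j(1-d)/2}$.

For the lower bounds, let $K$ be a large constant. Suppose that $n'$ intervals of length $\delta\ge\sqrt{K\varepsilon}$, as in Lemma 4.1(iii), carry all the mass. Taking $s=K\varepsilon$ there gives $\mathrm{Cost}_{\mathsf{na}}\gtrsim\varepsilon^{-2}/(n'\delta)$.

In row 3, use $n'=1$ and $\delta=\lambda\vee\sqrt{K\varepsilon}$. In rows 1, 4 and 5, use $\delta=\sqrt{K\varepsilon}$ with $n'=1$, $n'\le n$ and $n'\lesssim\delta^{-d}$ respectively. The bound $\varepsilon^{-2}$ holds in every row.

### 5.2 Adaptive costs

A density of bounded variation has $\|D_r\|_1\lesssim r^2$, which gives row 2. In row 4, $\|D_r\|_1=2r$ for $r\le a/(2n)$, and $\|D_r\|_1\lesssim r^2+1/n$ for all $r$. Hence $A_\mu(\delta)\asymp1+\ln^+\frac1{n\delta}$.

Next, suppose that $g$ vanishes before $\alpha$ and is concave on $[\alpha,\infty)$. Then $D_r$ has integral zero, and its positive part is supported in $[\alpha-r,\alpha+r]$ and bounded by $2g(\alpha+r)$. On $[\alpha-r,\alpha)$, $D_r$ equals $g(\cdot+r)$. By concavity, $\|D_r\|_1\asymp rg(\alpha+r)$, so

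$$A_\mu(\delta)\asymp1+\int_\delta^1g(\alpha+r)\frac{\mathrm dr}r.$$

This gives rows 1 and 3. For $\theta\in(0,2)$, take $g(\alpha+r)$ proportional to $|\ln r|^{\theta/2-1}$ for $r\le a\wedge e^{-2}$, reaching $1$ at the end of this range. Then

$$\mathrm{Cost}_{\mathsf{ad}}\asymp\varepsilon^{-2}|\ln\varepsilon|^\theta,$$

with constants depending on $\theta$.

For row 5, let $m_r(x)=\mu((x,x+r])/r$. This probability density lives on a set of measure $\lesssim r^{1-d}$, whereas $m_{2^Kr}\lesssim(2^Kr)^{d-1}$. For a large fixed integer $K$, it follows that $\|m_r-m_{2^Kr}\|_1\ge\frac12$. Since $m_{2r}-m_r=D_r(\cdot+r)/(2r)$,

$$\sum_{0\le i<K}\frac{\|D_{2^ir}\|_1}{2^ir}\ge1.$$

Integrating against $\mathrm dr/r$ over $[\delta,2^{-K}]$ gives $A_\mu(\delta)\gtrsim|\ln\delta|$.

### 5.3 Bounded densities

A bounded density does not guarantee the order $\varepsilon^{-2}$ uniformly. *Over admissible weights with density at most $4$, the supremum of either complexity is of order $\varepsilon^{-2}|\ln\varepsilon|$.*

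For the upper bound, orthogonality and the Cauchy–Schwarz inequality give $S_2(J)\lesssim\sqrt{J+1}$. Now use (4.3).

For the lower bound, let $u_j=2^{-j/2}\sum_kw_{j,k}$, summed over the wavelets supported in $[a,1-a]$. Then $\|u_j\|_\infty\lesssim1$, and $\|u_j\|_1\gtrsim1$ for large $j$. For large $J$, Khintchine's inequality provides signs such that $u=\sum_{j=1}^J\pm u_j$ satisfies

$$\|u\|_1\gtrsim\int\Big(\sum_{j=1}^Ju_j^2\Big)^{1/2}\ge J^{-1/2}\sum_{j=1}^J\|u_j\|_1\gtrsim\sqrt J.$$

Let $\mu$ have density proportional to $1+\mathbf 1_{u>0}$ on $[a,1-a]$. This density is at most $4$. Since $\int u=0$, we get $S_1(J)\gtrsim\int u\,\mathrm d\mu\gtrsim\sqrt J$. Take $4^{-J}\asymp\varepsilon$ and apply Theorem 4.2 with Step 1 of its proof.

## 6 Conclusion

On the class $\mathcal P$, the exponent $\frac52$ of MLSA for the VaR cannot be lowered without adaptive sampling. Adaptive refinement can reach $\varepsilon^{-2}|\ln\varepsilon|^2$, but not $\varepsilon^{-2}$. The ES needs neither logarithms nor adaptivity. These two risk measures are the extreme cases among admissible weights, and Theorems 4.2 and 4.3 locate all the others.

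The results are minimax statements about the number of cash flow evaluations. Algorithm 1 is not recursive, and we have not bounded its arithmetic cost. Weights whose density blows up at $0$ or $1$ are not covered, nor is noise with only unconditional moments.

## Appendix A. Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* Since $f\ge1/\Lambda$ on $K_F$, we have $\|\mathbf 1_{K_F}\,v\circ F\|_t\lesssim\|v\|_t$. Let $u_i=\Pi_iu$. By (W2),

$$\|Tu_i\|_t+\|(Tu_i)'\|_t\lesssim2^i\|u_i\|_t.$$

For $j\ge i$, (W1) and (W3) then give $\|\Pi_jTu_i\|_t\lesssim2^{i-j}\|u_i\|_t$.

For $j<i$, write $u_i=V'$ as in (W2). The function $b_1=b/f$, extended by zero, is bounded and Lipschitz, and

$$Tu_i=(b_1\cdot V\circ F)'-b_1'\cdot V\circ F.$$

Hence $\|\Pi_jTu_i\|_t\lesssim2^j\|V\|_t\lesssim2^{j-i}\|u_i\|_t$. Sum over $i$. For $Tu=\zeta u$, replace $F$ by the identity. ∎

*Proof of Lemma 3.4.* Taylor's formula gives $\|f-\widehat f\|_\infty\le2\Delta/r+\Lambda r$ for all $r>0$. Thus $\|f-\widehat f\|_\infty\lesssim\Delta^{1/2}$.

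Let $\alpha\in I$, $\xi=Q(\alpha)$ and $\widehat\xi=\widehat Q(\alpha)$. If $\Delta\le a/4$, both points lie in $K_F$. For some $x$ between them,

$$(F-\widehat F)(\widehat\xi)=F(\widehat\xi)-F(\xi)=f(x)(\widehat\xi-\xi).$$

Hence $|\widehat\xi-\xi|\le\Lambda\Delta$ and $|f(x)/\widehat f(\widehat\xi)-1|\lesssim\Delta^{1/2}$, which bounds the supremum. If $\Delta>a/4$, all the terms in the supremum are bounded, since $|\xi|,|\widehat\xi|\le(2\Lambda/a)^{1/2}$.

Finally, Chebyshev's inequality gives $|F-\widehat F|(x)\le\min(\Delta,\Lambda x^{-2})$, which bounds the integral. ∎

## Appendix B. Proofs for the lower bound

*Proof of Lemma 3.5.* Cut $[0,1)$ into $M$ equal cells. A *scrambling* permutes the cells uniformly at random and rotates each of them by an independent uniform amount. It preserves Lebesgue measure. Given its values at points of some cells, its value at a point of another cell is uniform on the union of the cells not yet hit.

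Take independent scramblings $\sigma,\sigma_1,\dots,\sigma_M$. With the convention $Q(0)=\Phi^{-1}(0)=0$, put

$$\psi(y,z)=Q(\sigma(y))+\Phi^{-1}(\sigma_i(z)),\qquad y\text{ in cell }i.$$

Every realization is a model of the required kind. The algorithm therefore succeeds on this random model with probability at least $\frac78$.

Write the answers of $\mathcal O_F$ as $Q(V_y)+\Phi^{-1}(V_{y,z})$, with independent uniform variables $V$. We can couple the two runs by $\sigma(y)=V_y$ and $\sigma_i(z)=V_{y,z}$ until a collision occurs. A collision means that one cell contains two distinct queried $y$, two distinct queried $z$, or two of the variables $V$.

The run under $\mathcal O_F$ does not depend on $M$ and involves finitely many numbers. Almost surely, it has no collision for large $M$. The laws of the runs thus converge in total variation as $M\to\infty$. ∎

*Proof of Proposition 3.6. Step 1. The perturbation.* Let $U=u\circ\Phi$ and $\eta=\|u\|_{q,\infty}$. Then

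$$F_c'=\phi\,(1+v),\qquad v(x)=c\big(xU(x)-U'(x)\big).$$

The function $v$ is supported in $\Phi^{-1}(I)$ and satisfies $\|v\|_\infty+\|v'\|_\infty\lesssim c$. Also $F_c=\Phi$ outside $\Phi^{-1}(I)$. For small $c_0$, it follows that $|v|\le\frac12$ and, by the choice of $\Lambda$, that $F_c\in\mathcal F$.

Lemma 3.3 gives $\|V\|_{q,\infty}\lesssim\eta$ for $V=U$ and for $V=xU$. Let $\phi_r$ be the $\mathcal N(0,r^2)$ density, with $r\le1$. We may differentiate either factor of $\Pi_jV*\phi_r$. By (W2), for $l\in\{0,1,2\}$,

$$\|(V*\phi_r)^{(l)}\|_q\lesssim\eta\sum_j\min(2^{jl},2^{-j}r^{-l-1})\lesssim\eta\,r^{-(l\vee1)}.$$

Consequently,

$$\|v*\phi_r\|_q\lesssim c\eta\,r^{-1},\qquad\|(v*\phi_r)'\|_q\lesssim c\eta\,r^{-2}.\tag{B.1}$$

*Step 2. The likelihood ratio.* Under $\mathcal O_\Phi$, the law of $X_y$ given $k$ distinct queries at $y$ is $\mathcal N(M_k,r_k^2)$. Here $r_k^2=1/(k+1)$, and $M_k$ is the sum of the answers divided by $k+1$. The likelihood ratio of these answers is therefore

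$$L_k=1+(v*\phi_{r_k})(M_k)\ge\tfrac12,\qquad L_0=1.$$

Distinct scenarios are independent, and repeated queries carry no information. We condition on the internal randomness of the algorithm and use $\mathrm{KL}\le\chi^2$.

*Step 3. Non-adaptive algorithms.* For $k\ge1$, $M_k$ is Gaussian under $\mathbb P_0$ with variance at least $\frac12$. By (B.1) with $q=2$, a scenario queried $k$ times contributes at most

$$\mathbb E_0[(L_k-1)^2]\lesssim\|v*\phi_{r_k}\|_2^2\lesssim c^2\eta^2k.$$

Sum over the scenarios.

*Step 4. Adaptive algorithms.* Suppose that the next query is the $(k+1)$-th at its scenario. The conditional likelihood ratio of the answer is $L_{k+1}/L_k$. Under $\mathbb P_0$, the conditional variance of $M_{k+1}$ is $\frac1{(k+1)(k+2)}$. By (B.1) with $q=\infty$, the conditional divergence is at most

$$\frac{\mathrm{Var}_0(L_{k+1}\,|\,\text{past})}{L_k^2}\le\frac{4\|(v*\phi_{r_{k+1}})'\|_\infty^2}{(k+1)(k+2)}\lesssim c^2\eta^2.$$

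This holds for every past, so the chain rule concludes the proof. ∎

## Appendix C. Proofs for the upper bound

The sampling devices below are known. We use antithetic differences (Bujok, Hambly and Reisinger, 2015), a random level (Rhee and Glynn, 2015; Blanchet and Glynn, 2015), and refinement near a threshold (Giles and Haji-Ali, 2019). Nguyen (2027) also combines them with randomized screening and Poisson sample counts. What we need is their variance and cost on a wavelet, with no logarithmic loss.

### C.1 Estimators using one scenario

Draw $Y$. By the Marcinkiewicz–Zygmund inequality, a mean $\bar X$ of $n$ independent inner samples satisfies

$$\mathbb E[|\bar X-X|^{p_*}|Y]\lesssim n^{-p_*/2}.\tag{C.1}$$

Fix $\gamma=(2+p_*)/4\in(1,p_*/2)$, and draw a level $\ell\ge0$ with probability $\pi_\ell\propto2^{-\gamma\ell}$. Given $Y$ and $\ell$, let $\bar X,\bar X',\bar X''$ be independent inner means of sizes $n$, $n2^\ell$ and $n2^\ell$. Define

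$$H(G,n)=G(\bar X)+\frac\Gamma{\pi_\ell},\qquad\Gamma=G\Big(\frac{\bar X'+\bar X''}2\Big)-\frac{G(\bar X')+G(\bar X'')}2.$$

Its expected cost is $\lesssim n$, and its evaluation points do not depend on $G$. For the Lipschitz functions $G$ below, telescoping gives $\mathbb E[H(G,n)|Y]=G(X)$.

Let $W$ be the compactly supported primitive of $w$, with support in $[-R,R]$.

**Lemma C.1.** *Let $j\ge1$ and $\delta=2^{-j}$.*

*(i) If $G(0)=0$ and $\|G'\|_\infty+[G']_{\mathrm{Lip}}\le1$, then $\mathbb E[H(G,1)^2]\lesssim1$.*

*(ii) If $G=\sum_kc_kW(\cdot/\delta-k)$ is a finite sum, then*

$$\mathbb E[H(G,4^j)^2|Y]\lesssim\sum_kc_k^2\big(1+|X/\delta-k|\big)^{-p_*}.$$

*In particular, $\mathbb E[H(G,4^j)^2]\lesssim\delta\sum_kc_k^2$.*

*(iii) For each $k$, $\mathbb E[W(X/\delta-k)]$ has an adaptive unbiased estimator with second moment $\lesssim\delta$ and expected cost $\lesssim1/\delta$.*

*Proof.* (i) Let $M=|\bar X'-X|\vee|\bar X''-X|$. The linear terms in $\Gamma$ cancel, so $\Gamma^2\lesssim\min(M^2,M^4)\le M^{p_*}$. By (C.1),

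$$\mathbb E[\Gamma^2/\pi_\ell^2]\lesssim\sum_\ell2^{(\gamma-p_*/2)\ell}<\infty.$$

Also $\mathbb E[G(\bar X)^2]\le\mathbb E[\bar X^2]\lesssim1$.

(ii) Now let $M=(|\bar X'-X|\vee|\bar X''-X|)/\delta$ and $d_k=|X/\delta-k|$. Let $\Gamma_k$ be the difference $\Gamma$ for the function $W(\cdot/\delta-k)$. At most $3(2R+1)$ of the $\Gamma_k$ are nonzero. Moreover, $|\Gamma_k|\lesssim\min(1,M^2)$, and $\Gamma_k=0$ unless $d_k\le R+M$. Treating $M\le1$ and $M>1$ separately gives

$$\Gamma^2\lesssim M^{p_*}\sum_kc_k^2(1+d_k)^{-p_*}.$$

By (C.1), $\mathbb E[M^{p_*}|Y,\ell]\lesssim2^{-\ell p_*/2}$, and we sum over $\ell$ as in (i). The term $G(\bar X)^2$ obeys the same bound with $1+|\bar X-X|/\delta$ in place of $M$. The last claim follows from $f\le\Lambda$.

(iii) Let $s=2^{-3p_*/4}$ and $\tau_i=\delta\,2^{3(j-i)/2}$. At stage $i=0,\dots,j-1$, draw a fresh inner mean $\bar X_i$ of size $4^i$. Continue with probability $s_i=1$ if $|\bar X_i-k\delta|\le\tau_i$, and with probability $s_i=s$ otherwise. Return $0$ on stopping. After passing all stages, return $H(W(\cdot/\delta-k),4^j)/\prod_is_i$, computed from fresh samples at the same $Y$. This estimator is unbiased.

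Put $d=|X-k\delta|$ and $\nu_i=\mathbb P(|\bar X_i-X|>\tau_i/2\,|\,Y)$. By (C.1), $\nu_i\lesssim2^{-p_*(j-i)/2}$, so $\prod_i(1+\nu_i/s)\lesssim1$.

*Second moment.* The stages are independent given $Y$, so the conditional second moment is $\mathbb E[H^2|Y]\prod_i\mathbb E[s_i^{-1}|Y]$. The $i$-th factor is at most $1+\nu_i/s$ if $\tau_i\ge2d$, and at most $1/s$ otherwise. The latter case concerns at most $\frac23\log_2^+(2d/\delta)$ indices. The product is therefore $\lesssim(1+d/\delta)^{p_*/2}$.

By (ii), the conditional second moment is $\lesssim(1+d/\delta)^{-p_*/2}$. Its expectation is $\lesssim\delta$, because $p_*>2$ and $f\le\Lambda$.

*Cost.* If $\tau_l<d/2$, then $\mathbb E[s_l|Y]\le s(1+\nu_l/s)$. Among the indices $l\le i$, either all satisfy this condition or at least $\frac23\log_2(d/(2\tau_i))$ do. Given $Y$, the probability of passing stages $0,\dots,i$ is thus

$$\lesssim s^i+\min\big(1,(\tau_i/d)^{p_*/2}\big).$$

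Its expectation is $\lesssim s^i+\tau_i$. The step after stage $i$ has expected cost $\lesssim4^i$. Since $s<2^{-3/2}$, the total expected cost is $\lesssim\sum_{i<j}4^i(s^i+\tau_i)\lesssim2^j$. ∎

### C.2 Proof of Proposition 3.7

Let $G_0$ be the primitive of $\Pi_0G'$ vanishing at $0$. For $j\ge1$, put

$$G_j=\sum_kc_{j,k}W(2^j\cdot-k),\qquad c_{j,k}=2^{-j/2}\langle G',w_{j,k}\rangle.$$

The series $\sum_jG_j$ and its derivative converge uniformly, and the sum differs from $G$ by a known constant. By (W1), $\|(c_{j,k})_k\|_{\ell^p}\lesssim2^{-j/q}\beta_j$. Lemma C.1 provides the following unbiased estimators.

| Term | Second moment $\lesssim$ | Expected cost $\lesssim$ |
|---|---|---|
| $G_0$ | $\beta_0^2$ | $1$ |
| $G_j$, when $p=2$ | $4^{-j}\beta_j^2$ | $4^j$ |
| $c_{j,k}W(2^j\cdot-k)$, when $p=1$ | $2^{-j}c_{j,k}^2$ | $2^j$ |

Enumerate them as $H_i$, with second moment bounds $V_i$ and cost bounds $C_i\ge1$, omitting those with $V_i=0$. In both cases,

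$$S:=\sum_i\sqrt{V_iC_i}\lesssim\sum_j\beta_j.$$

Independently for each $i$, draw a Poisson number of independent copies of $H_i$, with mean $n_i=(N/S)\sqrt{V_i/C_i}$. Add them and divide by $n_i$. The sum over $i$ has finitely many terms almost surely, and it is unbiased because $\sum_i\mathbb E|H_i|\le S$. Its expected cost is at most $\sum_in_iC_i=N$. Its variance is at most $\sum_iV_i/n_i=S^2/N$.

For $p=2$, the $n_i$ depend only on $(\beta_j)$ and $N$. The second assertion follows in the same way from Lemma C.1(i), applied to a multiple of $G-G(0)$. ∎

### C.3 Proof of Lemma 3.8

We smooth the indicator, as in Giles, Nagapetyan and Ritter (2015). Let $\delta=N^{-1/6}$, let $B$ be a smooth even probability density supported in $[-1,1]$, and put $G_x(y)=\int_{-\infty}^{(x-y)/\delta}B$. Since $f$ is Lipschitz,

$$\mathbb E[G_x(X)]=F(x)+O(N^{-1/3}).$$

By (W1)–(W3), uniformly in $x$,

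$$\|\Pi_jG_x'\|_2\lesssim\min(2^{j/2},2^{-j}\delta^{-3/2}).$$

These bounds sum to $O(\delta^{-1/2})$.

Run the estimator of Proposition 3.7 with $p=2$ independently $r=\lceil C\ln N\rceil$ times, each with budget $N/r$. The same evaluations serve all $x$. Each run has variance $\lesssim rN^{-5/6}\lesssim N^{-2/3}$. For $C$ large, Chebyshev's and Hoeffding's inequalities show that the median at a given $x$ is within $O(N^{-1/3})$ of $F(x)$, except with probability $N^{-3}$. This holds simultaneously on the grid $N^{-1}\mathbb Z\cap[-N,N]$, except with probability $3/N$.

The class $\mathcal F$ is tight and uniformly Lipschitz, so it contains a finite $N^{-1/3}$-net for the uniform norm. Let $\widehat F$ be an element of this net that minimizes the largest distance to the medians on the grid. On the good event, $|\widehat F-F|\lesssim N^{-1/3}$ on the grid. The Lipschitz and second moment bounds extend this to $\mathbb R$. Off that event, $\|\widehat F-F\|_\infty\le1$. ∎
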